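# A Short Proof of the Convergence Rates of the FATEN-LASSO Estimator for Noisy High-Frequency Observations with a Factor Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short and self-contained proof of the three main theorems of Shin and Kim (2024) on the Factor Adjusted Thresholded dEbiased Nonconvex LASSO (FATEN-LASSO) estimator. The original proof recovers the latent factors up to a rotation, verifies a restricted eigenvalue condition by a covering argument, and follows the factor estimation errors through the debiasing step. To avoid these steps, we treat Principal Component Analysis (PCA) as a projection and control the projector entrywise. The loss function then splits into two parts, and an entrywise bound on its Hessian is enough to handle the nonconvexity. A single expansion of the local score gives both the instantaneous and the integrated error bounds. The rates, including their logarithmic and sparsity factors, are unchanged, and several of the original assumptions are not needed.

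**Keywords:** debias, diffusion process, LASSO, PCA, sparsity, spectral projector.

## 1 Introduction

High-frequency data make it possible to estimate regression coefficients that change over time. With finitely many covariates, the integrated coefficient can be estimated by adding up local regressions (Mykland and Zhang, 2009; Aït-Sahalia et al., 2020). For a large number of covariates, Kim et al. (2026) debiased local Dantzig selectors and thresholded their average. See also Kolokolov and Yu (2026) and Zhu (2026) for regularization and screening in continuous-time regression. To allow for microstructure noise and strongly correlated covariates, Shin and Kim (2024) introduced the FATEN-LASSO estimator. It combines pre-averaging (Jacod et al., 2009), factor adjustment (Fan et al., 2020), the nonconvex LASSO (Loh and Wainwright, 2012), and debiasing by CLIME (Cai et al., 2011). Under exact sparsity, they obtained the $\ell_1$ rate $n^{-1/4}+p^{-1}$, up to logarithmic and sparsity factors.

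However, their proof, which is the only one known to us, is long. It bounds the sample moments of the factors, idiosyncratic components, and noises separately. It then estimates the factors and loadings up to a random rotation, and it proves a restricted eigenvalue condition by covering the set of sparse vectors. Finally, it compares the debiased estimator with three intermediate estimators, which leads to six error terms, several of which are decomposed further.

In this paper, we prove the same bounds from four observations.

1. The procedure truncates its inputs, so all the summands are bounded. Every sample moment is therefore handled by the Azuma–Hoeffding inequality, without separating the covariates into latent components.
2. The PCA residual is the data matrix times a projector. The projector can be controlled entrywise in a few lines, and the factors, loadings, and rotation never need to be estimated.
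3. The constraint radius times the entrywise error of the Hessian is of smaller order than the penalty level. The penalty thus absorbs the whole Hessian error, and no covering argument is required.
4. Up to a martingale term, the debiased local estimator estimates the average of the coefficient over its window. These averages add up to the integrated coefficient, so the time variation of the coefficient needs no martingale analysis of its own.

Most of the ingredients are known. The moment calculation for smoothed variables follows Jacod et al. (2009). Splitting a dependent sum into residue classes goes back to Hoeffding (1963), and Shin and Kim (2024) use both this device and the count of the rows affected by jumps. Fan et al. (2024) used the orthogonality of estimated factors and residuals to split an unconstrained factor-augmented LASSO. Entrywise approximation of a Gram matrix appears in van de Geer and Bühlmann (2009) and Datta and Zou (2017), and the use of a side constraint to absorb a squared $\ell_1$ norm appears in Loh and Wainwright (2012, 2015). Our projector bound is of the type established by Fan et al. (2018), and we derive it from an inequality of Kittaneh (1985). The debiasing identity (van de Geer et al., 2014; Zhang and Zhang, 2014), the CLIME bound (Cai et al., 2011), and the thresholding bound (Rothman et al., 2009) are standard, and we include their short proofs. Our contribution is to reduce the theorems to these elementary steps.

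Section 2 describes the model. Section 3 recalls the estimator and states the theorems, and Section 4 concludes. The Appendix contains the complete proofs.

## 2 The model setup

We begin with notation. For a matrix $G$, let $\|G\|_{\max}$, $\|G\|_1$, and $\|G\|_\infty$ be its largest absolute entry, column sum, and row sum. Let $\|G\|_2$ and $\|G\|_F$ be its spectral and Frobenius norms, $G_{\cdot j}$ its $j$th column, and $\lambda_j(G)$ its $j$th largest eigenvalue. The letters $c$ and $C$ stand for positive constants that do not depend on $n$, $p$, or the time index. We write $O(x)$ for a scalar, vector, or matrix **all of whose entries** are at most $Cx$ in absolute value. Products are bounded by
$$
\|GH\|_{\max}\le \|G\|_\infty\|H\|_{\max}\quad\text{and}\quad \|GH\|_{\max}\le \|G\|_{\max}\|H\|_1 .
$$

The $p$-dimensional covariate process and the dependent process on $[0,1]$ are $X=X^c+X^J$ and $Y=Y^c+Y^J$. Each component of $(X^J,Y^J)$ is piecewise constant and jumps, by arbitrary amounts, at the times of a Poisson process with bounded intensity. The continuous parts satisfy
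$$
\begin{aligned}
dX^c&=\mu\,dt+B\nu_f\,dW_f+\nu_u\,dW_u, & dY^c&=\beta^\top dX^c+\nu_z\,dW_z,\\
d\beta&=\mu_\beta\,dt+\nu_\beta\,dW_\beta, & d\,\mathrm{vec}(B)&=\mu_B\,dt+\nu_B\,dW_B .
\end{aligned}\tag{2.1}
$$
Here the $W$'s are independent Brownian motions, the drifts and volatilities are predictable, and the loading matrix $B$ is $p\times r$ with $r$ fixed. Put
$$
\Sigma_f=\nu_f\nu_f^\top,\quad \Sigma_u=\nu_u\nu_u^\top,\quad \Omega=\Sigma_u^{-1},\quad A=B\Sigma_fB^\top,\quad \Sigma=A+\Sigma_u .
$$
The target is $I\beta=\int_0^1\beta(t)\,dt$. For some $\delta\in[0,1)$ and $s_p\ge1$, and with $0^0=0$, we assume
$$
\sup_{0\le t\le1}\sum_{j=1}^p|\beta_j(t)|^\delta\le s_p\quad\text{and}\quad\sum_{j=1}^p|I\beta_j|^\delta\le s_p\quad\text{a.s.}\tag{2.2}
$$

At the times $t_l=l/n$, $l=0,\dots,n$, we observe
$$
X^o(t_l)=X(t_l)+\epsilon^X(t_l)\quad\text{and}\quad Y^o(t_l)=Y(t_l)+\epsilon^Y(t_l).\tag{2.3}
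$$
The noises $\epsilon^X$ and $\epsilon^Y$ are centered and are independent over time, of each other, and of the latent processes. The covariance matrix of $\epsilon^X(t_l)$ is $V$. We include the noises up to time $t$ in the filtration $\mathcal F_t$, and write $\mathrm E_l=\mathrm E(\,\cdot\mid\mathcal F_{t_l})$ and $\Delta_l^nX=X(t_l)-X(t_{l-1})$.

## 3 Nonconvex high-dimensional high-frequency regression

### 3.1 Integrated coefficient estimation procedure

This section recalls the five steps of Shin and Kim (2024). Truncating $x$ at the level $v$ means replacing it by $x\mathbf 1(|x|\le v)$. The truncation constants $C_w$, $C_{j,v}$, and $C^{(2)}_{j,v}$ below are sufficiently large and uniformly bounded.

**Step 1: Smoothing, truncation, and localization.** Let $k_1=\lfloor c_{k_1}n^{1/2}\rfloor$ and $k_2=\lfloor c_{k_2}n^{3/4}\rfloor$. Let $g$ be a Lipschitz function with $g(0)=g(1)=0$ and $\int_0^1g^2>0$. For $0\le l\le n-k_1$, form
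$$
\sum_{m=0}^{k_1-1}g\Big(\frac m{k_1}\Big)\Delta^n_{l+m+1}X_j^o\quad\text{and}\quad\sum_{m=0}^{k_1-1}g\Big(\frac m{k_1}\Big)\Delta^n_{l+m+1}Y^o ,
$$
and truncate them at $C_{j,v}n^{-1/4}\sqrt{\log p}$ and $C_ws_pn^{-1/4}\sqrt{\log p}$, respectively. For $0\le i\le n-k_2$, the values with $l=i,\dots,i+k_2-k_1$ are the rows of a matrix $\mathcal X_i$ and a vector $\mathcal Y_i$. Define
$$
\phi=\frac1{k_1}\sum_{m=0}^{k_1-1}g\Big(\frac m{k_1}\Big)^2\quad\text{and}\quad\kappa=\frac n{\phi k_1}\sum_{m=1}^{k_1}\Big\{g\Big(\frac m{k_1}\Big)-g\Big(\frac{m-1}{k_1}\Big)\Big\}^2 .
$$
For large $n$, we have $c\le\phi\le C$ and $\kappa\le C$.

**Step 2: Factor adjustment.** Let $(\hat B_i,\hat F_i)$ minimize $\|\mathcal X_i-FB^\top\|_F$ subject to $B^\top B=pI_r$ and $F^\top F$ being diagonal. Put $\hat U_i=\mathcal X_i-\hat F_i\hat B_i^\top$.

**Step 3: Nonconvex local regression.** Let $D_l$ be the return $\Delta_l^nX^o$ with its $j$th coordinate truncated at $C^{(2)}_{j,v}\sqrt{\log p}$, and let $\hat V=(2n)^{-1}\sum_{l=1}^nD_lD_l^\top$. Let $(\hat\beta_i,\hat\gamma_i)$ be any minimizer of
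$$
\frac n{2\phi k_1k_2}\|\mathcal Y_i-\hat U_ib-\hat F_i\gamma\|_2^2-\frac\kappa2b^\top\hat Vb+\eta(\|b\|_1+\|\gamma\|_1)\tag{3.1}
$$
subject to $\|b\|_1+\|\gamma\|_1\le\rho$.

**Step 4: Debiasing.** Put $\hat\Sigma_i=\frac n{\phi k_1k_2}\hat U_i^\top\hat U_i-\kappa\hat V$. The CLIME estimator $\hat\Omega_i$ is computed column by column, as in Cai et al. (2011): its $j$th column minimizes $\|\omega\|_1$ subject to $\|\hat\Sigma_i\omega-I_{\cdot j}\|_\infty\le\tau$. The debiased estimator is
$$
\tilde\beta_i=\hat\beta_i+\hat\Omega_i^\top\Big\{\frac n{\phi k_1k_2}\hat U_i^\top(\mathcal Y_i-\mathcal X_i\hat\beta_i)+\kappa\hat V\hat\beta_i\Big\}.\tag{3.2}
$$

**Step 5: Integration and thresholding.** Let $\mathcal I=\{0,k_2,\dots,(\lfloor n/k_2\rfloor-1)k_2\}$, and let $T$ be a function with $|T(x)-x|\le h_n$. The FATEN-LASSO estimator $\widetilde{I\beta}$ is given by
$$
\widehat{I\beta}=\frac{k_2}n\sum_{i\in\mathcal I}\tilde\beta_i\quad\text{and}\quad\widetilde{I\beta}_j=T(\widehat{I\beta}_j)\,\mathbf 1(|\widehat{I\beta}_j|\ge h_n).
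$$

### 3.2 Theoretical results

We work under the following conditions.

**Assumption 1.** The following hold almost surely and uniformly in time.

(a) The processes $\mu$, $\Sigma_f$, $\Sigma_u$, $\nu_z$, $\beta$, $\mu_\beta$, $\nu_\beta\nu_\beta^\top$, $B$, $\mu_B$, and $\nu_B\nu_B^\top$ are $O(1)$, and $\|\Omega\|_1\le C$.

(b) Each coordinate of the noises is sub-Gaussian with a bounded parameter.

(c) $\sum_j|\mu_{\beta,j}|^\delta\le s_p$.

(d) If $r\ge1$, then $\lambda_r(A(t_i))\ge cp$ for all $i\in\mathcal I$.

(e) $\|\Sigma_u\|_1\le C$ and $\|V\|_1\le C$.

(f) $\Sigma_f(t)-\Sigma_f(t')$ and $\Sigma_u(t)-\Sigma_u(t')$ are $O(\sqrt{|t-t'|\log p})$.

(g) $\max_j\sum_k|\Omega_{jk}|^q\le s_{\omega,p}$ for some $q\in[0,1)$.

**Remark 1.** These conditions are among those used by Shin and Kim (2024). Part (d) follows from their Assumption 1(d), since $\lambda_r(A)\ge\lambda_r(\Sigma_f)\lambda_r(B^\top B)$. Parts (f) and (g) are their (g) and (i). The drift $\mu_B$ is missing from their list of bounded processes, but their proof relies on its boundedness to control the increments of $B$ (see their events $Q_5$ and $\chi_2$), so we state it. Without it, $B$ could vanish outside an arbitrarily small neighborhood of the times in (d).

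We do not need their condition (f) on the total number of jumps or their growth conditions (h). We also do not need the sparsity of the volatility of $\beta$ or the distinctness of the eigenvalues of $\Sigma_f$.

The tuning parameters are those of Shin and Kim (2024):
$$
\rho=C_\rho s_p,\quad \eta=C_\eta s_p\psi,\quad\tau=C_\tau\psi,\quad\text{where}\quad\psi=n^{-1/8}(\log p)^2+p^{-1/2}\sqrt{\log p}.
$$
Fix any $a>0$. The constant $C_\rho$ is sufficiently large, while $C_\eta$ and $C_\tau$ may be any positive constants. Each theorem holds once $n$ and $p$ both exceed a constant. The first one concerns the instantaneous coefficient.

**Theorem 1.** *Under (2.1)–(2.3) and Assumption 1(a)–(f), with probability at least $1-p^{-a}$,*
$$
\max_{0\le i\le n-k_2}\|\hat\beta_i-\beta(t_i)\|_1\le Cs_p\eta^{1-\delta}\quad\text{and}\quad\max_{0\le i\le n-k_2}\|\hat\beta_i-\beta(t_i)\|_2\le C\sqrt{s_p}\,\eta^{1-\delta/2}.
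$$

Debiasing and averaging give a faster entrywise rate.

**Theorem 2.** *Under (2.1)–(2.3) and Assumption 1, with probability at least $1-p^{-a}$,*
$$
\|\widehat{I\beta}-I\beta\|_{\max}\le Cb_n,\quad\text{where}\quad b_n=s_p^{2-\delta}\tau^{2-\delta}+s_ps_{\omega,p}\tau^{2-q}.
$$

Thresholding turns this into an $\ell_1$ bound.

**Theorem 3.** *In the setting of Theorem 2, let $h_n=C_hb_n$ with $C_h$ sufficiently large. Then, with probability at least $1-p^{-a}$,*
$$
\|\widetilde{I\beta}-I\beta\|_1\le Cs_pb_n^{1-\delta}.
$$

**Remark 2.** These are the conclusions of Theorems 1–3 of Shin and Kim (2024). For $\delta=q=0$, the last bound has the order $s_p^2(s_p+s_{\omega,p})\{n^{-1/4}(\log p)^4+p^{-1}\log p\}$.

## 4 Conclusion

We derived the error bounds of the FATEN-LASSO estimator from entrywise estimates of the local sample moments and of the PCA projector. One expansion of the local score serves both the nonconvex regression and the debiasing step. As a result, factor recovery and the covering argument drop out of the analysis, together with the assumptions made for their sake. We did not revisit the separate result of Shin and Kim (2024) on the number of gradient descent iterations.

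## Appendix A: Proofs

Write $s=s_p$, $L=\log(np)$, and
$$
\alpha=n^{-1/8}L^{3/2}+p^{-1/2}.
$$
If $p\ge n^{1/8}$, then $L\le9\log p$. Otherwise, $n^{-1/8}L^{3/2}\le Cn^{-1/16}\le Cp^{-1/2}$. In both cases, $\alpha\le C\psi/\sqrt{\log p}$.

Theorems 1 and 2 are immediate when $\tau\ge1$. In that case $\hat\Omega_i=0$ and $\tilde\beta_i=\hat\beta_i$, so their left-hand sides are at most $Cs$ by the constraint in (3.1). Their rates are at least $cs$, because $\eta\ge cs$ and $s\ge1$. We therefore assume $\tau<1$ in Sections A.1 and A.2. Then $\alpha$, $\alpha/\tau$, and $s\alpha/\eta$ are as small as we wish for large $p$.

We use two elementary inequalities. Since $\min(|v_j|,x)\le|v_j|^\delta x^{1-\delta}$ for $x>0$,
$$
\sum_j\min(|v_j|,x)\le x^{1-\delta}\sum_j|v_j|^\delta .\tag{A.1}
$$
In particular, $\|\beta(t)\|_1\le Cs$ and $\|\mu_\beta(t)\|_1\le Cs$. Since $|v_j+e_j|\ge\big||v_j|-|e_j|\big|$,
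$$
\|e\|_1+\|v\|_1-\|v+e\|_1\le2\sum_j\min(|v_j|,|e_j|).\tag{A.2}
$$

We also use two classical tail bounds.

- *The exponential inequality* (Revuz and Yor, 1999, Chapter IV). A continuous local martingale $M$ that starts from zero and has quadratic variation at most $v$ satisfies $\Pr(\sup|M|>x)\le2e^{-x^2/(2v)}$, also conditionally on its initial $\sigma$-field.
- *The Azuma–Hoeffding inequality* (Hoeffding, 1963; Azuma, 1967). A sum of $N$ martingale differences bounded by $K$ has the same tail bound with $v=NK^2$.

A bound holds *with high probability* if, for every $a'>0$, it holds with probability at least $1-(np)^{-a'}$ for a suitable constant $C$. Polynomially many such bounds, with uniform constants, then hold simultaneously with high probability.

Suppose that $|H_l|\le K$, that $H_l$ is $\mathcal F_{t_{l+k}}$-measurable, and that $l$ ranges over a fixed subset of $N$ consecutive indices, where $k\le N\le n$. Then, with high probability,
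$$
\frac1N\sum_l(H_l-\mathrm E_lH_l)=O\big(K\sqrt{Lk/N}\big).\tag{A.3}
$$
Indeed, each of the $k$ residue classes modulo $k$ gives a sum of at most $2N/k$ martingale differences bounded by $2K$, and this sum is $O(K\sqrt{LN/k})$ with high probability.

### A.1 Proof of Theorem 1

Apply the smoothing and truncation of Step 1 to the jump-free data $X^c+\epsilon^X$ and $Y^c+\epsilon^Y$, and multiply by $\sqrt{n/(\phi k_1)}$. Call the results $x_l\in\mathbb R^p$ and $y_l\in\mathbb R$. They are $\mathcal F_{t_{l+k_1}}$-measurable, and the truncation ensures that $x_l=O(\sqrt L)$ and $y_l=O(s\sqrt L)$.

**Proposition 1.** (Conditional moments) *Almost surely,*
$$
\mathrm E_l(x_lx_l^\top)=\Sigma(t_l)+\kappa V+O(\alpha^2)\quad\text{and}\quad\mathrm E_l(x_ly_l)=\Sigma(t_l)\beta(t_l)+O(s\alpha^2).
$$

**Proof of Proposition 1.** Let $G(t)=\sqrt{n/(\phi k_1)}\,g(m/k_1)$ on $(t_{l+m},t_{l+m+1}]$ for $0\le m<k_1$, and let $G=0$ elsewhere. By summation by parts, the value of $x_l$ before truncation is
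$$
\int G\,dX^c-\sqrt{\frac n{\phi k_1}}\sum_{m=1}^{k_1}\Big\{g\Big(\frac m{k_1}\Big)-g\Big(\frac{m-1}{k_1}\Big)\Big\}\epsilon^X(t_{l+m}),
$$
and the same formula with $Y^c$ and $\epsilon^Y$ holds for $y_l$. Here $\int G^2dt=1$, and the squared noise weights add up to $\kappa$.

Each coordinate of $(X^c,Y^c/s)$ has bounded drift and bounded spot variance. Hence, the drift part of the untruncated $(x_l,y_l/s)$ is $O(n^{-1/4})$, and, given $\mathcal F_{t_l}$, each of its coordinates is sub-Gaussian with a bounded parameter. For large truncation constants, each coordinate is thus truncated with conditional probability at most $p^{-2}$. By the Cauchy–Schwarz inequality, truncation changes the conditional second moments of $(x_l,y_l/s)$ by $O(p^{-1})$. The Itô isometry and the independence of the noises now give
$$
\begin{aligned}
\mathrm E_l(x_lx_l^\top)&=\int G^2(t)\,\mathrm E_l\{\Sigma(t)\}\,dt+\kappa V+O(\alpha^2),\\
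\mathrm E_l(x_ly_l)&=\int G^2(t)\,\mathrm E_l\{\Sigma(t)\beta(t)\}\,dt+O(s\alpha^2).
\end{aligned}
$$

Let $t_l\le t\le t_{l+k_1}$. The exponential inequality and a union bound over the entries of $B$ give $\mathrm E_l\|B(t)-B(t_l)\|_{\max}\le Cn^{-1/4}\sqrt{\log p}$. With Assumption 1(a),(f), this yields $\mathrm E_l\|\Sigma(t)-\Sigma(t_l)\|_{\max}\le C\alpha^2$. We may therefore replace $\Sigma(t)$ by $\Sigma(t_l)$ in both integrals. Finally,
$$
\|\mathrm E_l\beta(t)-\beta(t_l)\|_1\le\mathrm E_l\int_{t_l}^t\|\mu_\beta(t')\|_1\,dt'\le Csk_1/n\le Cs\alpha^2 .\qquad\blacksquare
$$

Now consider the window that starts at $i$, where $0\le i\le n-k_2$. We drop the index $i$, and a process written without a time argument is evaluated at $t_i$. Denote the window average by $\langle H_l\rangle=k_2^{-1}\sum_{l=i}^{i+k_2-k_1}H_l$, so that $\langle1\rangle=1+O(\alpha^2)$. Define
$$
S=\frac n{\phi k_1k_2}\mathcal X^\top\mathcal X,\qquad R=\frac n{\phi k_1k_2}\mathcal X^\top\mathcal Y,\qquad\bar\beta=\frac n{k_2}\int_{t_i}^{t_{i+k_2}}\beta(t)\,dt,
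$$
$$
d=\langle\beta(t_l)-\beta\rangle,\qquad Z_l=x_l(y_l-x_l^\top\beta),\qquad z=\langle Z_l-\mathrm E_lZ_l\rangle .
$$
The vector $d$ measures the movement of the coefficient within the window, and $z$ is the martingale part of the score.

**Proposition 2.** (Local moments) *With high probability, for all $0\le i\le n-k_2$, we have $\lambda_r(A)\ge cp$ if $r\ge1$, and*
$$
d=O(\alpha),\qquad\|d\|_1\le Cs\alpha^{1-\delta},\qquad\beta+d=\bar\beta+O(\alpha^2),\tag{A.4}
$$
$$
S=\Sigma+\kappa V+O(\alpha),\qquad z=O(s\alpha),\qquad\hat V=V+O(\alpha^2),\tag{A.5}
$$
$$
R-(S-\kappa V)\beta=\Sigma d+z+O(s\alpha^{2-\delta}).\tag{A.6}
$$

**Proof of Proposition 2.** We start with the paths. By the exponential inequality, with high probability, every entry of $\beta(\cdot)$ and $B(\cdot)$ oscillates by at most $C\sqrt{(t_m-t_l)L}$ on every interval $[t_l,t_m]$. Thus $\beta(t)-\beta$, $A(t)-A$, and $\Sigma(t)-\Sigma$ are $O(\alpha)$ throughout the window. Since $\sum_j|\beta_j(t)-\beta_j|^\delta\le2s$, inequality (A.1) gives
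$$
\|\beta(t)-\beta\|_1\le Cs\alpha^{1-\delta}.\tag{A.7}
$$
Also, $d$ is a Riemann sum for $\bar\beta-\beta$ with error $O(\sqrt{L/n}+k_1/k_2)$. This proves (A.4). Every $i$ lies in the window of some $i'\in\mathcal I$, and $\|A(t_i)-A(t_{i'})\|_2\le Cp\alpha$. The bound on $\lambda_r(A)$ then follows from Assumption 1(d) and Weyl's inequality, $|\lambda_j(G)-\lambda_j(H)|\le\|G-H\|_2$ for symmetric $G$ and $H$.

Next, we remove the jumps. The number $J$ of jumps of a component with intensity at most $C$ satisfies $\mathrm Ee^J\le e^{(e-1)C}$. So, with high probability, each component jumps at most $CL$ times. A jump affects at most $k_1$ smoothed values of its component, and both the actual and the jump-free values are truncated. Since $L^2k_1/k_2\le C\alpha^2$,
$$
S=\langle x_lx_l^\top\rangle+O(\alpha^2)\quad\text{and}\quad R=\langle x_ly_l\rangle+O(s\alpha^2).
$$

Apply (A.3), with $k=k_1$ and $N=k_2$, to the entries of $x_lx_l^\top=O(L)$ and $Z_l=O(sL)$. Together with Proposition 1, this gives the first two claims in (A.5). Proposition 1 also gives
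$$
R-S\beta=\langle Z_l\rangle+O(s\alpha^2)=z+\big\langle\Sigma(t_l)\{\beta(t_l)-\beta\}\big\rangle-\kappa V\beta+O(s\alpha^2).
$$
By (A.7), replacing $\Sigma(t_l)$ with $\Sigma$ costs $O(s\alpha^{2-\delta})$. This proves (A.6).

It remains to treat $\hat V$. For $0\le l\le n-2$, let $u_l$ be the truncated return $D_{l+2}$ computed from the jump-free data. Discarding $D_1$ and removing the jumps as above, we get
$$
\hat V=\frac1{2n}\sum_lu_lu_l^\top+O(L^2/n).
$$
Before truncation, $u_l$ equals $\epsilon^X(t_{l+2})-\epsilon^X(t_{l+1})+\Delta^n_{l+2}X^c$. Given $\mathcal F_{t_l}$, this vector has sub-Gaussian coordinates with bounded parameters and second moment $2V+O(n^{-1})$. As in Proposition 1, truncation changes this moment by $O(p^{-1})$. By (A.3) with $k=2$ and $N=n$, the remaining error is $O(L^{3/2}n^{-1/2})$. All of these errors are $O(\alpha^2)$. $\blacksquare$

The next proposition is deterministic. It is the only perturbation bound that we need for PCA.

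**Proposition 3.** (Projector bound) *Let $S$ and $A$ be symmetric $p\times p$ matrices. Suppose that $A=O(1)$ has rank $r$, that $\lambda_r(A)\ge cp$, and that $\max_j\|S_{\cdot j}-A_{\cdot j}\|_2\le C\sqrt p\,\alpha$. If $\alpha$ is small enough, then $\lambda_r(S)\ge2cp/3$ and $\lambda_{r+1}(S)\le cp/3$. Moreover, the orthogonal projectors $P$ and $\hat P$ onto the leading $r$-dimensional eigenspaces of $A$ and $S$ satisfy*
$$
P=O(1/p)\quad\text{and}\quad\hat P-P=O(\alpha/p).
$$

**Proof of Proposition 3.** We have $\|S-A\|_F\le Cp\alpha$, so Weyl's inequality gives the eigenvalue bounds. Let $f(x)=0$ for $x\le c/3$ and $f(x)=x^{-2}$ for $x\ge2c/3$, and interpolate linearly in between. Then $f$ is bounded and Lipschitz. The function $x^2f(x)$ equals one at the $r$ leading eigenvalues of $S/p$ and $A/p$, and zero at the others. Hence,
$$
\hat P_{jk}=p^{-2}S_{\cdot j}^\top f(S/p)S_{\cdot k}\quad\text{and}\quad P_{jk}=p^{-2}A_{\cdot j}^\top f(A/p)A_{\cdot k}.\tag{A.8}
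$$
The columns of $A$ and $S$ have Euclidean norms at most $C\sqrt p$. In particular, $P=O(1/p)$.

Symmetric matrices satisfy $\|f(G)-f(H)\|_F\le\mathrm{Lip}(f)\|G-H\|_F$ (Kittaneh, 1985). To see this, note that if $Gu=\lambda u$ and $Hv=\lambda'v$, then
$$
|u^\top\{f(G)-f(H)\}v|=|f(\lambda)-f(\lambda')|\,|u^\top v|\le\mathrm{Lip}(f)\,|u^\top(G-H)v|,
$$
and sum the squares over two orthonormal eigenbases. Thus $\|f(S/p)-f(A/p)\|_2\le C\alpha$. In (A.8), replace the three factors of $\hat P_{jk}$ by those of $P_{jk}$ one at a time. Each replacement costs at most $C\alpha/p$. $\blacksquare$

From now on, we work on the event of Proposition 2. There, $S-A=\Sigma_u+\kappa V+O(\alpha)$. By Assumption 1(e), its columns have norms at most $C+C\sqrt p\,\alpha\le C\sqrt p\,\alpha$, so Proposition 3 applies. If $r=0$, we take $P=\hat P=0$. Put $Q=I-P$ and $\hat Q=I-\hat P$. Then
$$
\hat P=O(1/p),\qquad\|Q\|_\infty+\|\hat Q\|_\infty\le C,\qquad\|\hat Q-Q\|_\infty\le C\alpha .\tag{A.9}
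$$

By the singular value decomposition, the products $FB^\top$ in Step 2 range over all matrices of rank at most $r$. Since $\lambda_r(S)>\lambda_{r+1}(S)$, the Eckart–Young theorem says that the unique closest such matrix to $\mathcal X$ is $\mathcal X\hat P$. Hence, the columns of $\hat B$ span the range of $\hat P$, and we have $\hat F=\mathcal X\hat B/p$ and $\hat U=\mathcal X\hat Q$. Since $\hat Q$ commutes with $S$,
$$
\hat U^\top\hat F=0,\qquad\hat U^\top\mathcal X=\hat U^\top\hat U,\qquad\hat\Sigma=\hat QS-\kappa\hat V.\tag{A.10}
$$
Define the local score by $\xi=\hat QR-\hat\Sigma\beta$.

**Proposition 4.** (Score expansion) *On the event of Proposition 2, for all $0\le i\le n-k_2$,*
$$
\hat\Sigma=\Sigma_u+O(\alpha)\quad\text{and}\quad\xi=\Sigma_ud+Qz+O(s\alpha^{2-\delta}).
$$
*In particular, $\xi=O(s\alpha)$.*

**Proof of Proposition 4.** Since $QA=0$, Assumption 1(e), (A.5), and (A.9) give
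$$
\hat Q\Sigma=(\hat Q-Q)A+\Sigma_u-\hat P\Sigma_u=\Sigma_u+O(\alpha)\quad\text{and}\quad\hat QV=V-\hat PV=\hat V+O(\alpha^2).
$$
Hence $\hat\Sigma=\hat Q(S-\kappa V)+O(\alpha^2)$, and the first claim follows from (A.5). By (A.6),
$$
\xi=\hat Q\{R-(S-\kappa V)\beta\}+O(s\alpha^2)=\hat Q\Sigma d+\hat Qz+O(s\alpha^{2-\delta}).
$$
Replacing $\hat Q\Sigma$ with $\Sigma_u$ costs $O(\alpha\|d\|_1)=O(s\alpha^{2-\delta})$, and replacing $\hat Qz$ with $Qz$ costs $O(s\alpha^2)$. The last claim follows from $d=O(\alpha)$ and $z=O(s\alpha)$. $\blacksquare$

**Proof of Theorem 1.** By (A.10), the objective (3.1) is a constant plus
$$
\Big\{\frac12b^\top\hat\Sigma b-b^\top\hat QR+\eta\|b\|_1\Big\}+\Big\{\frac1{2p^2}(\hat B\gamma)^\top S(\hat B\gamma)-\frac1p(\hat B\gamma)^\top R+\eta\|\gamma\|_1\Big\}.
$$
The point $(\hat\beta,0)$ is feasible, so the second bracket is nonpositive at $\hat\gamma$. The vector $\hat B\hat\gamma$ lies in the leading eigenspace of $S$ and has norm $\sqrt p\,\|\hat\gamma\|_2$. Therefore $c\|\hat\gamma\|_2^2\le\|\hat\gamma\|_2\|R\|_\infty$. Since $R=O(s)$ by (A.4)–(A.6), we get $\|\hat\gamma\|_1\le Cs$, where $C$ does not depend on $C_\rho$. Thus $(\beta,\hat\gamma)$ is feasible when $C_\rho$ is large.

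Put $e=\hat\beta-\beta$. Comparing $(\hat\beta,\hat\gamma)$ with $(\beta,\hat\gamma)$ gives
$$
\frac12e^\top\hat\Sigma e\le e^\top\xi+\eta(\|\beta\|_1-\|\beta+e\|_1).
$$
Because $\|e\|_1\le2\rho$ and $s\alpha/\eta$ is small, Proposition 4 gives
$$
\frac12|e^\top(\hat\Sigma-\Sigma_u)e|+|e^\top\xi|\le C\alpha(\rho+s)\|e\|_1\le\frac\eta2\|e\|_1 .
$$
The smallest eigenvalue of $\Sigma_u$ is at least $1/\|\Omega\|_1$, which is bounded below. Combining these facts with (A.2), we obtain
$$
c\|e\|_2^2+\frac\eta2\|e\|_1\le\sum_j2\eta\min(|\beta_j|,|e_j|).
$$
The $j$th summand is at most $ce_j^2/2$ if $|e_j|\ge4\eta/c$, and at most $2\eta\min(|\beta_j|,4\eta/c)$ otherwise. By (A.1),
$$
\frac c2\|e\|_2^2+\frac\eta2\|e\|_1\le Cs\eta^{2-\delta},
$$
which gives both bounds. $\blacksquare$

### A.2 Proof of Theorem 2

**Proof of Theorem 2.** We stay on the event of Proposition 2. Since $\hat\Sigma\Omega-I=(\hat\Sigma-\Sigma_u)\Omega=O(\alpha)$, the columns of $\Omega$ are feasible for CLIME. Hence $\|\hat\Omega_{\cdot j}\|_1\le\|\Omega_{\cdot j}\|_1\le C$ for every $j$, and
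$$
\hat\Omega-\Omega=\Omega\{(\Sigma_u-\hat\Sigma)\hat\Omega+(\hat\Sigma\hat\Omega-I)\}=O(\tau).
$$
Apply (A.2) to each column, and then (A.1) with $q$ in place of $\delta$. This gives
$$
\|\hat\Omega-\Omega\|_1\le2\max_j\sum_k\min(|\Omega_{kj}|,C\tau)\le Cs_{\omega,p}\tau^{1-q}.
$$

By (3.2) and (A.10),
$$
\tilde\beta=\hat\beta+\hat\Omega^\top(\hat QR-\hat\Sigma\hat\beta)=\beta+\Omega\xi+(I-\hat\Sigma\hat\Omega)^\top(\hat\beta-\beta)+(\hat\Omega-\Omega)^\top\xi .
$$
The last two terms are $O(\tau s\eta^{1-\delta})$ and $O(s_{\omega,p}\tau^{1-q}s\alpha)$, and both are $O(b_n)$. Also, $\alpha^2\le s\alpha^{2-\delta}\le b_n$. Proposition 4 and (A.4) therefore give
$$
\tilde\beta=\beta+d+\Omega Qz+O(b_n)=\bar\beta+\Omega Qz+O(b_n).
$$

We now restore the index $i$ and sum over $\mathcal I$. These windows partition $[0,1]$ except for a final interval of length at most $k_2/n\le C\alpha^2$. Thus
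$$
\widehat{I\beta}-I\beta=\frac1n\sum_{i\in\mathcal I}\sum_{l=i}^{i+k_2-k_1}\Omega(t_i)Q_i\,(Z_{i,l}-\mathrm E_lZ_{i,l})+O(b_n).
$$
Each $l$ appears at most once, and $\Omega(t_i)Q_i$ is $\mathcal F_{t_i}$-measurable. For $i\in\mathcal I$, Assumption 1(a),(d) and Proposition 3 with $S=A$ show that $\|\Omega(t_i)Q_i\|_\infty\le C$ almost surely, and not only on the event of Proposition 2. So (A.3) applies to the entries of $\Omega(t_i)Q_iZ_{i,l}=O(sL)$, with $k=k_1$ and $N=n$. With high probability, the first term on the right is therefore
$$
O(sL^{3/2}n^{-1/4})=O(s\alpha^2)=O(b_n).\qquad\blacksquare
$$

### A.3 Proof of Theorem 3

**Proof of Theorem 3.** For large $C_h$, Theorem 2 gives $\|\widehat{I\beta}-I\beta\|_{\max}\le h_n/2$ with probability at least $1-p^{-a}$. We work on this event. Thresholding moves each coordinate by at most $h_n$, so $|\widetilde{I\beta}_j-I\beta_j|\le3h_n/2$. If $|I\beta_j|<h_n/2$, then $|\widehat{I\beta}_j|<h_n$ and $\widetilde{I\beta}_j=0$. Hence, for every $j$,
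$$
|\widetilde{I\beta}_j-I\beta_j|\le3\min(|I\beta_j|,h_n).
$$
By (A.1) and (2.2), $\|\widetilde{I\beta}-I\beta\|_1\le3s_ph_n^{1-\delta}\le Cs_pb_n^{1-\delta}$. $\blacksquare$
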